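# How Rarely Can a Robot Team Communicate? Order-Optimal Sampling Periods for Inverse-Kinematic Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trajectory tracking by $N$ robots coupled through a common pivot whose configuration is broadcast every $T$ seconds. The tracking error must contract without overshoot between samples. We consider square kinematics with curvature at most $c$, references with speed at most $v$, and initial errors below $d$, where $\delta=cd\ge1$. We allow every deterministic controller that knows the kinematics only through the Jacobians along the reference and at the sampled configurations. For three architectures we determine, up to absolute constants, the largest period that works for all such systems. The optimal $cvT$ has order $1$ under centralized control, and order $\max\{\delta^{-1/2},N^{-1/6}\}$ under distributed control with continuous local measurements. When local measurements are also sampled, it passes through infinitely many power laws between $\delta^{-1}$ and $N^{-1/2}$. The SIKM controller of Rossi et al. needs, in the worst case, a period exponentially small in $\delta$. A new feedforward term attains the optimal orders without additional communication.

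## 1 Introduction

Teams of robots that carry a load or hold a formation often coordinate over a wireless channel. The channel delivers measurements at discrete times, and the designer must know how far apart these times can be.

Rossi et al. [1] studied this question for trajectory tracking, building on work on point stabilization [2]. Their controller, called SIKM, adds a sampled proportional feedback to a continuous feedforward and needs one broadcast per sample. They prove contraction on a region of gains $k$ and periods $T$. They also prove that SIKM fails if $k<k_{min}$ or $kT>2$, hence whenever $T>2/k_{min}$. In their simulations with three robots, the distributed and centralized versions perform similarly. Related gain and sampling conditions for discrete-time inverse-kinematics solvers appear in [3], [4].

These results concern particular control laws. Limits on *all* sampled feedback laws are known for scalar plants with uncertain drift [5]. The cost of distributed information has been studied for uncertain discrete-time networks [6] and for linear-quadratic design with local model knowledge [7]. To our knowledge, no such limit is known for the problem of [1]. In particular, [1] leaves open whether its restrictions are caused by the control law or by the architecture.

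### 1.1 Preview of Key Results

The sampled control laws of [1] evaluate the Jacobian at the last sample or on the reference. We consider all deterministic controllers whose knowledge of the kinematics consists of such Jacobians. Our results are worst-case over square systems with given $N,c,v,d$, where $\delta=cd\ge1$.

- We determine the largest sampling period of three architectures up to absolute constants (Theorem 1 and Table 1). Distribution has a price, which is unbounded exactly when both $N$ and $\delta$ grow.
- We show that SIKM needs an exponentially small period, however its gain is chosen (Proposition 2).
- We introduce a *transported feedforward*. With suitable feedback it attains all three optimal orders (Section 5). With a constant gain it removes the threshold $k_{min}$ (Proposition 9).

| Controller | Guarantee for all $N$ | Guarantee for all $\delta$ |
|---|---|---|
| SIKM, any gain | $O(\delta^2\exp(-\delta))$ | none |
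| Best sampled distributed | $\delta^{-1}$ | $N^{-1/2}$ |
| Best hybrid distributed | $\delta^{-1/2}$ | $N^{-1/6}$ |
| Best centralized | $1$ | $1$ |

*Table 1. Order of the largest $cvT$ in the two limiting regimes.*

Our impossibility proofs use systems that a controller cannot tell apart, a standard device in information-based complexity [8]. The curvature measure and the idea of limiting the correction step come from the theory of Newton's method [9].

### 1.2 Paper Outline

Section 2 gives the model. Section 3 defines the architectures, states the main theorem and presents the controller. Section 4 proves the limitations, and Section 5 proves that they are attained. Section 6 concludes. Three elementary lemmas are in Appendix A.

## 2 System Model and Problem Formulation

As in [1], the configuration is $q=(q_1,\dots,q_N,q_V)$, where $q_i$ is local to robot $i$ and $q_V$ describes the pivot. The position, or *output*, of robot $i$ is $p_i=h^{(i)}(q_i,q_V)$, and its velocity $\dot p_i=u_i$ is the input. The Jacobian $A_q=Dh(q)$ is square, so
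$$\dot q=A_q^{-1}u .$$
The $i$th block row of $A_q$ depends on, and acts on, the blocks $i$ and $V$ only. Block dimensions are arbitrary and norms are Euclidean. We write $r(t)$ for the reference and $e=q-r$ for the error.

**Assumption 1.** For positive constants $c,v,d$:

1. $r$ is $C^2$, $r$ and $\ddot r$ are bounded, and $\|\dot r\|\le v$.
2. $h$ is $C^3$ and $A_q$ is invertible near the closure of the *tube* $\{q:\|q-r(t)\|<d\text{ for some }t\}$.
3. In the tube, the *curvature* $\Gamma_q[\xi,\xi']=A_q^{-1}D^2h(q)[\xi,\xi']$ satisfies $\|\Gamma_q[\xi,\xi']\|\le c\|\xi\|\|\xi'\|$.

By compactness, the first two items imply the third for some $c$. We use the stability notion of [1].

**Definition 1.** A controller with period $T$ is *contractive* on a system if there is $\rho<1$ with the following property. Whenever $\|e(0)\|<d$, the closed loop has a unique solution, and at every sampling instant $t_*\in\{0,T,2T,\dots\}$,
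$$\|e(t)\|\le\|e(t_*)\|\quad(t_*\le t\le t_*+T),\qquad \|e(t_*+T)\|\le\rho\|e(t_*)\| .$$

## 3 Control Architectures

Every robot knows $N,c,v,d,T$, the block dimensions, and the whole functions $t\mapsto r(t)$ and $t\mapsto A_{r(t)}$. The architectures differ in the data received online.

**Sampled distributed control ($\mathsf S$).** At each sampling instant, robot $i$ obtains $q_i$, $q_V$ and its own block row of $A_q$. The distributed SIKM of [1] uses these data.

**Hybrid distributed control ($\mathsf H$).** In addition, robot $i$ measures $q_i(t)$ continuously, as the general distributed architecture of [1] permits.

**Centralized control ($\mathsf C$).** At each sampling instant, all robots obtain $q$ and $A_q$.

A controller is any deterministic causal rule that maps these data to inputs. It may be nonlinear, may have memory, and may vary arbitrarily between samples. Let $T_{\mathsf X}$ be the supremum of the periods for which some controller of type $\mathsf X$ is contractive on all $N$-robot systems satisfying Assumption 1. We write $\asymp$ for equality up to positive absolute factors.

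**Theorem 1.** *For all $N\ge1$ and $\delta=cd\ge1$,*
$$cv\,T_{\mathsf C}\asymp1,\qquad cv\,T_{\mathsf H}\asymp\max\{\delta^{-1/2},N^{-1/6}\},\qquad cv\,T_{\mathsf S}\asymp\Phi(N,\delta),$$
*where*
$$\Phi(N,\delta)=\sup_{J\ge1}\big(\delta N^{2^J-J-1}\big)^{-1/(2^{J+1}-3)}=\sup\big\{\delta^{-1},(\delta N)^{-1/5},(\delta N^4)^{-1/13},\dots\big\}.$$

The theorem follows from Propositions 3–5, 7 and 8. Rescaling $q$ by $c$ and time by $cv$, **we assume from now on that $c=v=1$ and $d=\delta\ge1$.** The letter $C$ denotes absolute constants.

The function $\Phi$ comes from the recursion
$$s_0=\tau^2,\quad R_0=\tau,\qquad s_{l+1}=ns_l^2,\quad R_{l+1}=R_l/s_l, \tag{1}$$
with parameters $n,\tau>0$. By Lemma A.3, $\tau<\Phi(n,\delta)$ exactly when $R_J>\delta$ for some $J\ge1$.

**Remark 1 (Model knowledge).** Some restriction on the controller is needed for any limit to exist. A robot that can evaluate $h^{(i)}$ exactly and everywhere can follow the $i$th block of $h(r(t)+(1-t/T)e(0))$, and this works for every $T$. Theorem 1 does not cover such controllers, nor those that measure the $p_i$ directly.

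### 3.1 Proposed Controller

We describe all laws on $[0,T)$. Later periods follow by shifting time. Put $e_0=e(0)$. The SIKM law is
$$u(t)=A_{r(t)}\dot r(t)-kA_{q(0)}e_0 . \tag{2}$$
Its feedforward is exact on the reference but can be very inaccurate away from it. The alternative $A_{q(0)}\dot r(t)$ does not keep the reference invariant, as shown in [1]. We instead transport the variation of the Jacobian along the reference to the measured configuration:
$$u(t)=A_{q(0)}\big(W(t)\dot r(t)-ke_0\big),\qquad W(t)=A_{r(0)}^{-1}A_{r(t)} . \tag{3}$$
If $e_0=0$, then $u=A_r\dot r$ and tracking is exact. The signal $W\dot r$ is computed offline, so (3) is of type $\mathsf S$.

The optimal periods require a more flexible feedback. A *correction* is a vector $\sigma$ obtained by multiplying each block of $e_0$ by a number in $[0,1]$. Let $\Pi$ be the projection that sets the pivot block to zero. For $t_0\in(0,T]$ and $L\ge0$, define
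$$\lambda(t)=\min\{t/t_0,1\},\qquad \zeta(t)=e(t)-e_0+\lambda(t)\sigma,$$
$$u(t)=A_{q(0)}\big(W(t)\dot r(t)-\dot\lambda(t)\sigma-L\Pi\zeta(t)\big). \tag{4}$$
Here $\zeta$ is the deviation from the planned error $e_0-\lambda\sigma$. If each block of $\sigma$ depends only on the same block of $e_0$, then (4) is of type $\mathsf H$, and of type $\mathsf S$ when also $L=0$. Law (3) with $kT\le1$ is the case $\sigma=kTe_0$, $t_0=T$, $L=0$.

## 4 Stability Limitations

In all examples the local coordinates are scalars $x_i$, with zero reference. A robot whose output is not specified has $p_i=x_i$. The reference moves one pivot coordinate at unit speed on $[0,T]$ and then brakes smoothly to rest.

### 4.1 Limits Independent of the Team Size

**Proposition 2.** *Let $\delta\ge2$. There is a system on which (2) is contractive only if*
$$T\le\frac{\delta(\delta+1)}{\exp(\delta-1)-1}.$$
*This holds even if $k$ is chosen at each sample with full knowledge of $h$ and $q$.*

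**Proof.** We quantify the two obstructions found in [1]. Take a scalar pivot $y$ with reference $t$, and $h^{(1)}=(x_1,-\exp(-y))$. Start from $x_1=1$ and $y=a:=\delta-1\ge1$, with all other errors zero. Then $\|e_0\|<\delta$, and
$$\langle e_0,\dot e(0)\rangle=a(\exp(a)-1)-k(1+a^2)$$
must be nonpositive. Since $1+a^2\le a\delta$, we get $k\ge(\exp(a)-1)/\delta$. On the other hand, $|x_1(T)|=|1-kT|<\delta$, so $kT<\delta+1$. ∎

**Proposition 3.** *In each architecture, $T_{\mathsf X}\le C$.*

**Proof.** Fix a smooth nonzero $\phi\ge0$ supported in $(0,1/2)$, with $|\phi'|\le1/2$. Define $f_\pm$ by $f_\pm(0)=0$ and $f_\pm'(y)=\exp(y/2\pm\phi(y))$. Consider the two systems $h^{(1)}=(x_1,f_\pm(y))$, with pivot reference $-t$. Both have curvature at most $1$. Start from $y=1/2$ and $x=0$.

The two systems supply the same data on $[0,T)$, so they receive the same input. Therefore
$$f_+(y_+(T))-f_-(y_-(T))=f_+(1/2)-f_-(1/2)=:\beta>0 .$$
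Let $T\ge1/2$. Contraction places both $y_\pm(T)$ in $[-T-\frac12,-T+\frac12]$. On this interval $f_+=f_-$ and $f_\pm'\le\exp(\frac14-\frac T2)$. Hence $\beta\le\exp(\frac14-\frac T2)$, which bounds $T$. ∎

### 4.2 Hybrid Distributed Control

The next two proofs share the following setup. Fix a distributed controller that is contractive on all systems, and put $\varepsilon=\min\{T,1/2\}$. By Proposition 3, $T\le C\varepsilon$, so it suffices to bound $\varepsilon$.

We fix a linear *nominal* system. Its reference has a pivot coordinate $z=t$ on $[0,T]$, and all other coordinates are zero. The coordinate $z$ is an output of robot $N$. The pivot and robot $N$ always start with zero error.

A perturbation of the nominal system is *hidden* if it leaves the Jacobian unchanged along the reference and at $q(0)$. Under hidden perturbations, the input of robot $i$ on $[0,T)$ depends only on $x_i(0)$. For type $\mathsf S$ this is immediate. For type $\mathsf H$ we make $x_i$ an output of robot $i$, so that its continuous measurement is generated by its own input.

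Let $\Delta_i(a)$ be the net change over $[0,T]$ of the first output of robot $i$ when $x_i(0)=a$. A robot with $x_i(0)=0$ is called *idle*. It acts as it would if $e_0=0$, in which case contraction forces $e(T)=0$. Its outputs therefore undergo the same net change as on the reference. In particular, $z(T)=T$.

Throughout, $\gamma\le1/10$ is the absolute constant of Lemma A.2.

**Proposition 4.** $T_{\mathsf H}\le C\max\{\delta^{-1/2},N^{-1/6}\}$.

The idea is that a robot with error $\varepsilon$ must move by order $\varepsilon^3$, since it may be the only one with an error. If many robots do so together, they drive the pivot away.

**Proof.** By Proposition 3 we may assume $N\ge2$. Let $M$ be the largest integer with $M\le N-1$ and $M\varepsilon^2<\delta^2$. Then $M\ge\frac12\min\{N,\delta^2/\varepsilon^2\}$, so it suffices to prove $M\varepsilon^6\le C$.

Take the pivot $(y_0,y_1,\dots,y_M,z)$ and
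$$h^{(i)}=(x_i,\;y_i-\omega_i)\quad(1\le i\le M),\qquad h^{(N)}=\Big(x_N,\;z,\;f(y_0)-\sum_{i=1}^My_i\Big).$$
The nominal system has $\omega_i=0$ and $f(y_0)=y_0$. Write $\Delta_i=\Delta_i(\varepsilon)$.

*Step 1: $|\Delta_i|\ge2\gamma^2\varepsilon^3$ for each $i\le M$.* We may assume $|\Delta_i|\le\varepsilon/2$. Give robot $i$ the error $\varepsilon$ and leave the others idle. Take $\omega_i=\pm\omega(x_i,z)$, where $\omega$ is the bump of Lemma A.2(a) with centre $(\varepsilon+\Delta_i,T)$ and radius $\varepsilon/2$.

Both perturbations are hidden. The curvature has at most two nonzero components, along $y_i$ and $y_0$, and each is at most $1/2$ on unit vectors. For one of the signs, $|y_i(T)|\ge2\gamma\varepsilon^2$. Contraction gives
$$(\varepsilon+\Delta_i)^2+4\gamma^2\varepsilon^4\le\varepsilon^2,$$
which proves the claim.

*Step 2: all $M$ robots move.* If $\sqrt M<2\pi/\varepsilon$, we are done. Otherwise choose $\Omega\in[\sqrt M,2\sqrt M]$ with $\Omega\varepsilon\in2\pi\mathbb Z$. Let $\eta=1/30$, $\eta_i\in\{\pm\eta\}$ and $\psi(y)=\operatorname{sech}(y/2)$. Set
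$$f(y_0)=\int_0^{y_0}\psi,\qquad \omega_i=\frac{\eta_i}{\sqrt M}\Big(x_i-\psi(y_0)\frac{\sin\Omega x_i}{\Omega}\Big).$$
Start from $x_i=\varepsilon$ for all $i\le M$. The perturbation is hidden, because $f'(0)=1$ and $D\omega_i=0$ when $y_0=0$ and $x_i\in\{0,\varepsilon\}$.

We check Assumption 1. Since $|\psi'|\le\psi/2$ and $|\psi''|\le\psi$, for unit vectors $\xi,\xi'$ we have
$$\sum_i|\partial_{y_0}\omega_i|\le\eta\psi,\qquad \sum_i|D^2\omega_i[\xi,\xi']|\le5\eta\psi .$$
The first bound shows that $A_q$ is invertible. The vector $\Gamma=\Gamma_q[\xi,\xi']$ has zero $x$ and $z$ components, and
$$\Big(\psi-\sum_i\partial_{y_0}\omega_i\Big)\Gamma_{y_0}=\psi'\xi_{y_0}\xi'_{y_0}-\sum_iD^2\omega_i[\xi,\xi'],$$
$$\Gamma_{y_i}=\Gamma_{y_0}\,\partial_{y_0}\omega_i-D^2\omega_i[\xi,\xi'] .$$
Hence $|\Gamma_{y_0}|\le(\frac12+5\eta)/(1-\eta)<0.7$ and $\sum_{i\ge1}|\Gamma_{y_i}|\le6\eta=0.2$. The curvature is below $1$.

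The quantity $f(y_0)-\sum_i\omega_i$ is a sum of outputs. Its net change $B$ is determined by the inputs, so $B$ does not depend on the signs $\eta_i$. Since $|f|<\pi$, and the sine terms sum to at most $\eta$ in absolute value,
$$\Big|B+\frac1{\sqrt M}\sum_i\eta_i\Delta_i\Big|\le\pi+\eta$$
for every choice of signs. It follows that $M^{-1/2}\sum_i|\Delta_i|\le30\pi+1$. Step 1 now gives $M\varepsilon^6\le C$. ∎

### 4.3 Sampled Distributed Control

**Proposition 5.** $T_{\mathsf S}\le C\,\Phi(N,\delta)$.

Here the obstruction repeats across scales. Suppose that $M$ robots with error $R$ each move by $s$. Through hidden curvature they can displace another robot by order $Ms^2$. If that robot has error of order $R/s$, this loss outweighs their progress, so it must move by order $Ms^2$ itself. It cannot see the others, so it must do this whenever it has that error. This gives recursion (1).

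**Proof.** Since $\Phi(N,\delta)\ge N^{-1/2}$, Proposition 3 lets us assume $N\ge4$. Put $M=\lfloor(N-1)/3\rfloor\ge N/6$. Arrange the first $3M$ robots in three cyclically ordered groups of size $M$. Write $i\to j$ if $j$ is in the group that follows the group of $i$.

The pivot consists of $z$ and one coordinate $y_{ij}$ for each pair $i\to j$. The nominal system is
$$h^{(j)}=\Big(x_j-\sum_{i\to j}y_{ij},\ (y_{jj'})_{j\to j'}\Big)\quad(j\le3M),\qquad h^{(N)}=(x_N,z).$$

*Step 1: $|\Delta_j(a)|\le2\pi$ for $|a|<\delta$.* Let robot $j$ have error $a$ and leave the others idle. In its first output, replace $x_j$ by $f(x_j)$, where
$$f'(x)=\frac{\operatorname{sech}x+\operatorname{sech}(x-a)}{1+\operatorname{sech}a}.$$
This perturbation is hidden, and its curvature is $|f''/f'|\le1$. Thus
$$|\Delta_j(a)|=|f(x_j(T))-f(a)|\le\int_{\mathbb R}f'\le2\pi .$$

*Step 2: $|\Delta_j(\varepsilon)|\ge\gamma\varepsilon^2$.* Let robot $j$ alone have error $\varepsilon$. Replace $x_j$ by $x_j-\omega(x_j,z)$, where $\omega$ is the bump with centre $(\varepsilon,T)$ and radius $\varepsilon$. The perturbation is hidden, and its curvature is at most $\|D^2\omega\|/(1-\|D\omega\|)\le1$.

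Contraction gives $x_j(T)\le\varepsilon$, and $x\mapsto x-\omega(x,T)$ is increasing. Hence
$$\Delta_j(\varepsilon)=x_j(T)-\omega(x_j(T),T)-\varepsilon\le-8\gamma\varepsilon^2 .$$

*Step 3: amplification.* Use (1) with $n=M$ and $\tau=\gamma\varepsilon$. Suppose, for a contradiction, that $\tau>\Phi(M,\gamma\delta/2)$. By Lemma A.3, $R_l\le\gamma\delta/2$ for all $l\ge1$. Also $M\tau^2>1$, so $s_l\to\infty$. Let $J\ge1$ be the first index with $s_J\ge1$. We prove by induction on $l\le J$ that
$$\text{each }j\le3M\text{ has an }a_j\in\{\pm R_l/\gamma\}\text{ with }|\Delta_j(a_j)|\ge\min\{s_l,1\}/\gamma . \tag{5}$$

Step 2 is the case $l=0$. Assume (5) for some $l<J$, and fix $j$. Choose $m=\min\{M,\lceil s_l^{-2}\rceil\}$ robots $i\to j$, called *sources*. Then
$$\min\{s_{l+1},1\}\le ms_l^2\le2 .$$
Start each source at its value $a_i$. Put $\Delta_i=\Delta_i(a_i)$ and $Q=\sum_i\Delta_i^2$, with sums taken over the sources. By (5),
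$$Q\ge\min\{s_{l+1},1\}/\gamma^2,\qquad \sum_i|\Delta_i|\le\gamma Q/s_l .$$

Let $B$ be the total net change that the sources command in their outputs $y_{ij}$. It does not depend on $x_j(0)$. Choose a sign $\chi$ with $\chi B\ge0$, and start robot $j$ at $a=\chi R_{l+1}/\gamma$. Leave all other robots idle. This initial condition is admissible, because
$$\|e_0\|^2=(1+ms_l^2)R_{l+1}^2/\gamma^2\le3\delta^2/4 .$$

For each source, replace the output $y_{ij}$ by $y_{ij}-\chi g_i(x_i)$, where $g_i$ is given by Lemma A.2(b) for the pair $(a_i,\Delta_i)$. This perturbation is hidden. The Jacobian remains invertible, since one can solve successively for the unperturbed $y$'s, the sources' $x_i$, the perturbed $y_{ij}$, and the remaining $x$'s. The only nonzero curvature components are
$$\Gamma_{y_{ij}}=-\chi g_i''\,\xi_{x_i}\xi'_{x_i},\qquad \Gamma_{x_j}=\sum_i\Gamma_{y_{ij}} .$$
By the Cauchy–Schwarz inequality, the curvature is at most $\sqrt2/2$.

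The group preceding the sources is idle, so $x_i(T)=a_i+\Delta_i$ for each source. Consequently,
$$x_j(T)-a=\Delta_j(a)+B+2\chi\gamma Q .$$
The inequality $\|e(T)\|\le\|e_0\|$ implies $\langle e_0,e(T)-e_0\rangle\le0$. Multiplying by $\gamma$, we obtain
$$0\ge R_{l+1}\big(2\gamma Q-|\Delta_j(a)|\big)-R_l\sum_i|\Delta_i|\ge R_{l+1}\big(\gamma Q-|\Delta_j(a)|\big).$$
So $|\Delta_j(a)|\ge\gamma Q$, which proves (5) for $l+1$.

For $l=J$, (5) gives a move of at least $1/\gamma>2\pi$, contradicting Step 1. Therefore
$$\gamma\varepsilon\le\Phi(M,\gamma\delta/2)\le(2/\gamma)\,\Phi(N,\delta),$$
where the last step uses $M\ge\gamma N/2$ and Lemma A.3. ∎

## 5 Stability and Convergence of the Proposed Controller

### 5.1 Error Estimate over One Period

If $e_0=0$, law (4) gives $e\equiv0$, so assume $e_0\neq0$. Define
$$E=\|e_0\|,\quad S=\|\sigma\|,\quad G=\langle e_0,\sigma\rangle,\quad \mu=\min\{E,T\},\quad D=S^2+T\mu .$$
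Every correction satisfies $S^2\le G\le ES$. Hence
$$\|e_0-\lambda\sigma\|^2\le E^2-\lambda G . \tag{6}$$
Also $TS\le D\le(T+S)E$. For the first inequality, note that either $T\le S$ or $S\le\mu$.

**Lemma 6.** *Let $T+S\le1/200$. On any interval $[0,t_1]\subset[0,T]$ on which the solution under (4) exists and $\|e\|<\delta$,*
$$\|\zeta(t)\|\le80\lambda(t)D .$$
*If $L=t_0^{-2}$, then also $\|\Pi\zeta(t)\|\le18t_0\lambda(t)E$.*

The drift contributes only $T\min\{E,T\}$ to $D$. It vanishes with the error and stays bounded when the error is large. This is the benefit of the transported feedforward.

**Proof.** Put $P=A_{q(t)}^{-1}A_{q(0)}$. Then
$$\dot\zeta=w-LP\Pi\zeta,\qquad w=(PW-I)\dot r-\dot\lambda(P-I)\sigma . \tag{7}$$
Let $Z(t)=\int_0^t\|\dot\zeta\|$. Since $\dot\zeta(0)=0$, the inequality
$$Z(t)\le\min\{E,\ t+\lambda S\} \tag{8}$$
holds near $t=0$. We work on an initial interval where it holds.

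There $\|e\|\le2E$, and the path of $q$ has length at most $2(t+\lambda S)$. Lemma A.1, together with $\exp(x)-1\le2x$ on $[0,1]$, gives
$$\|P-I\|\le4(t+\lambda S)\le\tfrac12,\qquad \|PW-I\|\le6(T+S).$$

If $E\le T$, we use instead the identity
$$PW=\big(A_{q(t)}^{-1}A_{r(t)}\big)\cdot\big(W^{-1}A_{r(0)}^{-1}A_{q(0)}W\big).$$
By Lemma A.1, the first factor is within $\exp(2E)-1$ of $I$. The second is within $\exp(2T)(\exp(E)-1)\le\exp(2E)-1$ of $I$. Thus $\|PW-I\|\le\exp(4E)-1\le8E$. In all cases,
$$\|w\|\le4(t+\lambda S)\dot\lambda S+8(\mu+S). \tag{9}$$

From (7) and $\|P-I\|\le\frac12$, almost everywhere
$$\tfrac{d}{dt}\|\Pi\zeta\|\le-\tfrac L2\|\Pi\zeta\|+\|w\| . \tag{10}$$
Hence $L\int_0^t\|\Pi\zeta\|\le2\int_0^t\|w\|$. Since $\|P\|\le\frac32$, this yields
$$Z\le4\int_0^t\|w\|\le16(T+S)\lambda S+32t(\mu+S).$$
The right side is at most $32(T+S)(t+\lambda S)$. Using $t\le\lambda T$ and $TS\le D$, it is also at most $80\lambda D\le80(T+S)E$.

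So (8) holds with an extra factor $1/2$ on its right side. By continuity, (8) holds on all of $[0,t_1]$, and $\|\zeta\|\le Z\le80\lambda D$.

Finally, (9) gives $\|w\|\le E(\lambda/t_0+16)$, and this bound is nondecreasing in $t$. For $L=t_0^{-2}$, (10) then gives
$$\|\Pi\zeta\|\le\min\{t,2t_0^2\}\,E(\lambda/t_0+16)\le18t_0\lambda E,$$
because $\min\{t,2t_0^2\}\le\min\{t,t_0\}=t_0\lambda$. ∎

Each application below gives $\|e(t)\|\le E<\delta$. The solution therefore extends to $[0,T]$. It is unique because the vector field is locally Lipschitz in $q$.

Fix $K=1280$. For $L=0$ and $t_0=T$, (6) and Lemma 6 give $\|e\|\le E-\lambda G/(2E)+80\lambda D$. We obtain the criterion
$$T+S\le\frac3K,\quad ED\le\frac{3G}K\qquad\Longrightarrow\qquad\|e(t)\|\le E-\frac tT\,\frac G{4E}. \tag{11}$$

### 5.2 Optimal Corrections

Write $\operatorname{sat}_a(x)=x\min\{1,a/\|x\|\}$, with $\operatorname{sat}_a(0)=0$.

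**Proposition 7.** $T_{\mathsf C}\ge1/K$ *and* $T_{\mathsf S}\ge\Phi(N,\delta)/K^2$.

**Proof.** Take $L=0$ and $t_0=T$.

*Centralized control.* Let $T=1/K$ and $\sigma=\operatorname{sat}_T(e_0)$. Then $S=\mu$, $G=E\mu$ and $D\le2\mu/K$. So (11) applies and gives $\rho=1-T/(4\delta)$.

*Sampled distributed control.* Put $n=N+1$. Choose any $\tau$ with $n^{-1/2}\le\tau<\Phi(n,K\delta)$, which is possible by Lemma A.3. Then $\tau<1$. Set $T=\tau/K$.

In (1), let $J\ge1$ be the first index with $R_J>K\delta$. The sequence $s_l$ is nondecreasing, and $s_{J-1}<1$ because $R_J>R_{J-1}$. Thus $R_0<\dots<R_J$. Define the multilevel saturation
$$\varphi(x)=\max_{0\le l<J}\min\Big\{\frac{x}{R_{l+1}},\frac{s_l}K\Big\}.$$
For each of the $n$ blocks $b$, let $\sigma_b$ have the direction of $e_{0,b}$ and length $\varphi(\|e_{0,b}\|)$. This is a correction, since $\varphi(x)\le x/R_1=\tau x$.

The ratio $\varphi(x)/x$ is nonincreasing, so $G\ge E\varphi(E)$. The term $l=0$ gives $\varphi(E)\ge KT\mu$. Therefore
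$$ET\mu\le G/K . \tag{12}$$

Now let $l\in\{0,\dots,J-1\}$ be the least index with $KE\le R_{l+1}$, and put $s_{-1}=0$. For every $x\ge0$ we have $\varphi(x)\le\max\{s_{l-1}/K,\ x/R_{l+1}\}$, and hence
$$\varphi(x)^2\le\frac{s_{l-1}^2}{K^2}+\frac{x\varphi(x)}{R_{l+1}} .$$
Summing over the blocks gives
$$ES^2\le\frac{Ens_{l-1}^2}{K^2}+\frac GK .$$
If $l\ge1$, then $KE>R_l$, so $\varphi(E)\ge s_l/K=ns_{l-1}^2/K$. In all cases, $ES^2\le2G/K$.

Since $G\le ES$, it follows that $S\le2/K$. Together with (12), this verifies the hypotheses of (11). As $\mu\ge TE/\delta$, we obtain $\rho=1-KT^2/(4\delta)$. Finally, Lemma A.3 gives
$$T_{\mathsf S}\ge\Phi(N+1,K\delta)/K\ge\Phi(N,\delta)/K^2 . \qquad∎$$

**Proposition 8.** $T_{\mathsf H}\ge K^{-3/2}\max\{\delta^{-1/2},N^{-1/6}\}$.

Continuous local feedback confines the deviation $\zeta$ almost entirely to the pivot block, where it is orthogonal to the local errors.

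**Proof.** Let $T$ equal the stated bound. Put $\theta=1/K$, $\kappa=T^2/\theta^2\le1$ and $\kappa_0=\kappa T/\delta$. Use (4) with
$$\sigma_i=\kappa\operatorname{sat}_T(e_{0,i}),\quad \sigma_V=\operatorname{sat}_\theta(e_{0,V}),\quad t_0=\kappa_0/144,\quad L=t_0^{-2}.$$
Every block of $e_0$ is multiplied by at least $\kappa_0$, so $G\ge\kappa_0E^2$.

Let $X=\|\Pi e_0\|$ and $Y=\|e_{0,V}\|$. Split $S^2=S_1^2+S_2^2$ and $G=G_1+G_2$ into their local and pivot parts. The choice of $T$ gives
$$S_1\le\kappa\min\{\sqrt N\,T,\delta\}\le\theta .$$
Also $S_2=\min\{Y,\theta\}$ and $T\le\theta$. Hence Lemma 6 applies, and $D\le3\theta^2$.

Next, $S_1^2\le G_1$, $S_2^2\le G_2$ and $G_1\ge\kappa\min\{X,T\}^2$. Since $\mu\le\min\{X,T\}+S_2$,
$$D\le2\theta\big(\sqrt{G_1}+\sqrt{G_2}\big)\le3\theta\sqrt G .$$
If $Y\le\theta$, then $Y=\sqrt{G_2}$, so $YD\le3\theta G$. If $Y>\theta$, then $YD\le3\theta^2Y=3\theta G_2$. In both cases,
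$$160YD+6400D^2\le(480\theta+57600\theta^2)G\le G/2 .$$
Expanding $\|e_0-\lambda\sigma+\zeta\|^2$ and applying (6) and Lemma 6, we find
$$\begin{aligned}\|e\|^2&\le E^2-\lambda G+2E\|\Pi\zeta\|+2Y\|\zeta\|+\|\zeta\|^2\\&\le E^2-\lambda\big(G/2-36t_0E^2\big)\le(1-\lambda\kappa_0/4)E^2 .\end{aligned}$$
The controller is contractive with $\rho=\sqrt{1-\kappa_0/4}$. ∎

This completes the proof of Theorem 1.

**Remark 2 (The regimes of $\Phi$).** If $N\ge\delta^4$, then $\Phi=1/\delta$, because $2^{J+1}-3\le1+4(2^J-J-1)$. As $\delta\to\infty$, $\Phi\to N^{-1/2}$, because the sequence $R_l$ with $n=N$ is bounded for each $\tau>N^{-1/2}$. For $N\ge2$, every term of $\Phi$ is the unique largest one for some $\delta\ge1$. To see this for the $J$th term, choose $\tau$ so that $s_{J-1}=N^{-1/4}$ and set $\delta=R_J$. Then $R_J$ is the strict maximum of the sequence.

### 5.3 Constant Gains

**Proposition 9.** *Law (3) has the following properties.*

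1. *With $k=K$, it is contractive on all systems whenever $T\le1/(K^2\delta)$. This order is optimal for type $\mathsf S$ when $N\ge\delta^4$.*
2. *For each system and every $k>0$, it is contractive for all sufficiently small $T$.*

**Proof.** 1) Here $S=KTE\le1/K$ and $G=ES$. Both $ES^2$ and $ET\mu$ are at most $G/K$, so (11) gives $\rho=1-KT/4$. Optimality follows from Theorem 1 and Remark 2.

2) Constants in $O(\cdot)$ may depend on the system and on $k$. By compactness they are uniform over the sampling intervals. For small $T$, Lemma 6 gives $\|e-e_0\|\le S+80D=O(TE)$. For $\vartheta\in[0,1]$, define
$$U(t,\vartheta)=A_{r(0)+\vartheta e_0}^{-1}A_{r(t)+\vartheta e_0}.$$
We have $U(0,\vartheta)=I$ and $U(t,0)=W(t)$. Since $h$ is $C^3$, $\partial_t\partial_\vartheta U=O(E)$. Hence $U(t,1)-W=O(TE)$. Also $P^{-1}-U(t,1)=O(\|e-e_0\|)=O(TE)$.

It follows that $PW-I=O(TE)$. Since $P-I=O(T)$, (7) gives $\dot\zeta=O(TE)$. Therefore
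$$\|e(t)\|\le\big(1-kt+O(T)\,t\big)E\le(1-kt/2)E$$
for small $T$. ∎

## 6 Conclusions and Future Work

For deterministic controllers built from Jacobians at the samples and along the reference, we have determined the order of the largest worst-case sampling period in three architectures when $cd\ge1$. The minimum gain of SIKM and its exponential dependence on $cd$ both disappear when its feedforward is replaced. The polynomial losses that remain are caused by the distributed architecture.

For teams of bounded size, all three optimal periods are comparable to $1/(cv)$, whatever the value of $cd\ge1$. This includes the square cable systems of [1], which have at most six robots, and it is consistent with the simulations reported there.

We have not optimized the constants, so the proved gain in period over SIKM is asymptotic in $cd$. Our hard examples use pivots whose dimension grows with $N$, and the hybrid controller uses a large local gain. Sharp constants, the dependence on the pivot dimension, and the effect of input bounds remain open.

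## Appendix A. Useful Lemmas

**Lemma A.1.** *If $q$ and $q'$ are joined in the tube by a piecewise $C^1$ path of length $\ell$, then $\|A_q^{-1}A_{q'}-I\|\le\exp(\ell)-1$.*

**Proof.** Along the path $x(t)$, the matrix $U=A_q^{-1}A_{x(t)}$ satisfies $\dot U=U\,\Gamma_x[\dot x,\cdot]$. Thus $\|\dot U\|\le(1+\|U-I\|)\|\dot x\|$, and Grönwall's inequality applies. ∎

**Lemma A.2.** *There is an absolute $\gamma\in(0,1/10]$ with the following properties.*

*(a) Every open disc of radius $\varrho$ in $\mathbb R^2$ contains the support of a smooth $\omega$ with $\|D^2\omega\|\le\frac12$, $\|D\omega\|\le\varrho/2$, and value $8\gamma\varrho^2$ at the centre.*

*(b) For all $a,\Delta\in\mathbb R$ there is a smooth $g$ with $|g''|\le\frac12$, $g'(0)=g'(a)=0$ and $g(a+\Delta)-g(a)=2\gamma\Delta^2$.*

**Proof.** For small $\gamma$, there are a bump on the unit disc and a smooth step with derivative supported in $(0,1)$, each of height $8\gamma$ and with second derivative at most $1/2$ in norm. The rescaling $F\mapsto\varrho^2F(\cdot/\varrho)$ preserves this bound. This gives (a), where the gradient bound follows by integrating from the boundary.

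For (b), assume $\Delta\ne0$. The segment between $a$ and $a+\Delta$ contains an open interval of length $|\Delta|/2$ that avoids $0$ and $a$. Place the rescaled step there, with the appropriate sign. ∎

**Lemma A.3.** *Let $n,\delta,\tau>0$.*

1. *In (1), $\tau<\Phi(n,\delta)$ if and only if $R_J>\delta$ for some $J\ge1$.*
2. *$\Phi(n,\delta)\ge n^{-1/2}$, with strict inequality if $n>1$.*
3. *$\Phi$ is nonincreasing in each argument, and $\Phi(bn,b\delta)\ge\Phi(n,\delta)/b$ for $b\ge1$.*

**Proof.** Induction gives
$$ns_l=(n\tau^2)^{2^l},\qquad R_J=n^{-(2^J-J-1)}\tau^{-(2^{J+1}-3)},$$
which proves the first item. The terms defining $\Phi$ tend to $n^{-1/2}$. If $n>1$ and $\tau=n^{-1/2}$, then $R_J=\tau n^J\to\infty$, so the first item gives strictness. The third item follows from $0\le2^J-J-1$ and $2^J-J\le2^{J+1}-3$. ∎

## References

[1] E. Rossi, M. Tognon, L. Ballotta, R. Carli, J. Cortés, A. Franchi, and L. Schenato. Coordinated multi-robot trajectory tracking control over sampled communication. *Automatica*, 2023. arXiv:2112.00165.

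[2] E. Rossi, M. Tognon, R. Carli, L. Schenato, J. Cortés, and A. Franchi. Cooperative aerial load transportation via sampled communication. *IEEE Control Syst. Lett.*, 4(2):277–282, 2020.

[3] P. Falco and C. Natale. On the stability of closed-loop inverse kinematics algorithms for redundant robots. *IEEE Trans. Robot.*, 27(4):780–784, 2011.

[4] M. D. Fiore and C. Natale. On the convergence of a closed-loop inverse kinematics solver with time-varying task functions. 2024.

[5] L. Guo. Exploring the capability and limits of the feedback mechanism. *Proc. Int. Congress of Mathematicians*, 2002. arXiv:math/0305011.

[6] B. Li and G. Shi. Feedback capacity over networks. arXiv:1701.03186, 2017.

[7] F. Farokhi, C. Langbort, and K. H. Johansson. Optimal structured static state-feedback control design with limited model information for fully-actuated systems. *Automatica*, 2013. arXiv:1112.3839.

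[8] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[9] P. Deuflhard. *Newton Methods for Nonlinear Problems: Affine Invariance and Adaptive Algorithms*. Springer, 2004.
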